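# Planning in Branching MDPs with Unawareness Is NP-Hard Unless Discounting Is Exponential

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern, Rong, and Saxena determined when a decision maker (DM) who is unaware of some of her actions can eventually play near-optimally, and asked what she should do on a limited budget. We study this question in *branching* MDPs with unawareness, where one discovery can lead to others, the DM knows the probabilities that govern discovery, and she can move freely among the things she has found. These are branching bandits, so an index policy is optimal under exponential discounting. We prove a computational converse. Let rewards lie in $[0,1]$, and give step $t$ weight $G(t/h)/h$, where $h$ is a time scale written in unary and $G$ is any fixed bounded nonincreasing function tending to 0. If $G$ is not exponential on $(0,\infty)$, then approximating the optimal loss to within some additive constant, depending only on $G$, is NP-hard. Hence, assuming $\mathrm{NP}\ne\mathrm{RP}$, the DM can play near-optimally in polynomial time if and only if $G$ is exponential. The hard cases include deadlines, hyperbolic discounting, and mixtures of two discount rates. For budgeted learning, the hardness survives increasing the budget by a small constant fraction.

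## 1 INTRODUCTION

A decision maker (DM) seldom starts with a complete list of what she can do. Halpern, Rong, and Saxena [14] capture this with *MDPs with unawareness* (MDPUs), in which a special action lets the DM search for further actions. They characterize when she can learn to play near-optimally in the long run. They close by asking what she should do when that is out of reach, and propose extending budgeted learning to MDPUs.

The question has particular force when discoveries build on each other. A mathematician who finds a technique acquires several new things to try, each of which may suggest more. An engineer who gets a robot to crouch can start looking for ways to make it jump. Such a DM holds a changing collection of *leads*, and must decide which one to pursue next.

We make this problem favorable to the DM. She knows the probability distribution of what each lead will reveal, different leads behave independently, and she can put a lead aside and return to it at no cost. We call the result a *branching MDPU*. Mathematically, it is a branching bandit [22, 23]. If the DM discounts exponentially, she can rank the kinds of leads once and for all, and always pursue the best one available.

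Exponential discounting corresponds to a budget that has the same chance of running out at every step. Few budgets are like that. A grant ends on a fixed date, and a battery lasts roughly a known time. A DM who is unsure of her discount rate has a mixture of exponentials. Which of these DMs can still work out what to do?

We show that, unless $\mathrm{NP}=\mathrm{RP}$, none of them can do so near-optimally on all instances in polynomial time. Fix any discount curve that decreases to 0, and let its time scale be part of the input. *If the curve is not exponential, then planning to within some constant additive error is NP-hard* (Theorem 4.2). No smoothness is assumed, and the curve may be arbitrarily close to an exponential. A consequence is that budgeted learning with discovery has no polynomial-time approximation scheme, even if the scheme may overspend by a factor of $1+\epsilon$ (Corollary 4.6). By contrast, a DM who is shown in advance everything that can be discovered has an approximation scheme for every integrable curve (Proposition 5.2).

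There are two obstacles to proving this. First, rewards are bounded and errors are additive, so a small fraction of the budget has only a small effect. Reductions that depend on fitting jobs into a budget exactly are therefore of no use. Second, leads interact only by competing for time, and at a fixed precision this can convey only a constant amount of information. Our proof has two matching parts. We show that every non-exponential curve can be made to reward the DM for holding two leads with the same label, from any fixed finite set of labels. We then use repeated discovery to turn this into a test of whether two leads refer to the same edge of a large graph.

Berry and Fristedt [3] showed that, among regular discount sequences, the Gittins index theorem [9] holds only for geometric ones. That result excludes one form of optimal policy, but leaves room for other efficient algorithms. Applications of branching bandits adopt exponential discounting for the sake of tractability (see, e.g., [17]). We know of no earlier proof that it is necessary. For budgeted learning with a fixed set of arms, exact optimization is NP-hard when plays have different costs [16], and there are constant-factor approximations [12, 13, 15]. Rong [20] develops the theory of MDPUs further. Other hardness results couple the arms more strongly than we do, by letting idle arms change state [19], or by adding matroid constraints or shared descendants to a tree [5]. Camara [6] derives restrictions on preferences from tractability in a different setting.

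Our proof borrows three ideas. Vertex covers arise as they do in the adaptive evaluation of DNF formulas [2]. Long labels are shortened by adapting the interactive authentication protocol of Naor, Segev, and Smith [18], which builds on [8]. The rewards for matching labels use the spherical scoring rule (see [10]).

Section 2 gives background, and Section 3 defines the model and states the characterization. Section 4 proves the hardness results. Section 5 treats the tractable cases, and Section 6 discusses what remains open.

## 2 PRELIMINARIES

**MDPUs:** In an MDPU [14], the DM initially knows only some of the actions of an MDP. Playing the *explore* action may reveal another one. The chance of this is $D(j,t)$ on the $t$th attempt, when $j$ actions remain to be found. New actions may lead to new states, where she can explore again. Both ordinary actions and exploration may carry rewards.

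**Discount shapes:** A *discount shape* is a nonincreasing function $G:[0,\infty)\to[0,1]$ that tends to 0. We say that $G$ is *exponential on* an interval if it equals $ce^{-\lambda t}$ there, for some $c\ge0$ and $\lambda>0$. It is *exponential* if it is exponential on $(0,\infty)$. Non-exponential shapes include the deadline $\mathbf 1[t\le1]$, the hyperbola $1/(1+t)$, and the mixture $(e^{-t}+e^{-2t})/2$.

We use the following elementary fact twice.

**Lemma 2.1:** *Let $f$ be positive and monotone on an open interval $I$. Suppose that there are arbitrarily small $d>0$ for which $f(t+d)/f(t)$ is constant on $\{t:t,t+d\in I\}$. Then $\log f$ is affine on $I$.*

**Proof:** On a compact subinterval, $\log f$ agrees with an affine function on a grid of spacing $d$. By monotonicity, the two differ by at most the common increment along the grid, and this tends to 0 with $d$. A uniform limit of affine functions is affine. ∎

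**Vertex cover:** Let $\mathrm{vc}(H)$ be the size of a smallest vertex cover of a graph $H$. There is a rational $\gamma\in(0,1)$ such that, given a 3-regular graph $H$ with $m$ edges and an integer $k\le 2m/3$, it is NP-hard to distinguish $\mathrm{vc}(H)\le k$ from $\mathrm{vc}(H)\ge k+\gamma m$ [1, 7]. By taking disjoint copies, we may assume that $m$ exceeds any given constant.

## 3 BRANCHING MDPS WITH UNAWARENESS

A lead is something that the DM knows she can try. Its *type* summarizes what she knows about it, including the effort already spent on it.

**Definition 3.1:** A *branching MDPU* is a tuple $M=(X,D,R,Y_0)$, where

- $X$ is a finite set of types;
- $D(x)$, for $x\in X$, is a finitely supported distribution on finite lists of types;
- $R:X\to[0,1]$ is the reward function;
- $Y_0$ is the list of leads that the DM holds initially.

At each step the DM either waits, with reward 0, or explores a lead that she holds. Exploring a lead of type $x$ pays $R(x)$ and replaces it by a list of leads drawn independently from $D(x)$. She observes their types. All data are rational and listed explicitly.

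A lead is *self-renewing* if it always yields one lead of its own type. This represents an action that can be played repeatedly. A lead of *duration* $\tau$ abbreviates a chain of $\tau$ types with reward 0, the last of which yields the stated list. Work on a chain can be interrupted and resumed.

For example, a search for one unknown action, with a bounded number of attempts, is described by types $x_1,x_2,\ldots$. Type $x_t$ yields a self-renewing lead with probability $D(1,t)$ in the notation of [14], and yields $x_{t+1}$ otherwise. Unlike the DM of [14], ours has a prior on what she will find and pays nothing to move. She may also find several things at once, and go on finding things indefinitely.

Given a shape $G$ and a positive integer $h$, the *loss* of a policy $\pi$ is
$$\mathrm{Loss}_G(M,h,\pi)=\frac1h\sum_{t\ge1}G(t/h)\,\mathbb E_\pi[1-R_t],$$
where $R_t$ is the reward at step $t$. Policies may be randomized and depend on the whole history. Let $\mathrm{Opt}_G(M,h)$ be the infimum of the loss. For integrable $G$, minimizing loss is the same as maximizing discounted reward. For the deadline, the loss is one minus the expected average reward over $h$ steps. Working with loss lets us also cover shapes such as $1/(1+t)$.

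**Definition 3.2:** The DM *can play near-optimally in polynomial time under $G$* if, for every fixed $\epsilon>0$, some randomized algorithm achieves loss at most $\mathrm{Opt}_G(M,h)+\epsilon$ for all $M$ and $h$, and computes its first $t$ moves in time polynomial in $t$, $h$, and the size of $M$.

The polynomial may depend arbitrarily on $G$ and $\epsilon$. Our main result follows from Theorems 4.2 and 5.1.

**Theorem 3.3:** *Assume that $\mathrm{NP}\neq\mathrm{RP}$, and let $G$ be a discount shape. In branching MDPUs, the DM can play near-optimally in polynomial time under $G$ if and only if $G$ is exponential.*

## 4 IMPOSSIBILITY RESULTS

We begin with an example of how competition for time can make the DM want two labels to agree.

**Example 4.1:** The DM has one unit of time, and an unlimited supply of jobs $A_a$ and $B_a$ for $a=1,\ldots,n$. Job $A_a$ takes time $0.6+a/(100n)$ and pays $10+a/n$ on completion. Job $B_b$ takes time $0.4-b/(100n)$ and pays $2-b/n$. At most two jobs fit, and at most one of them is an $A$-job. The pair $A_a,B_b$ fits exactly when $a\le b$, and then it pays $12+(a-b)/n$. So she earns 12 with a matched pair, and at most $12-1/n$ without one. ∎

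We show that a matched pair can be hard to find quickly, and that every non-exponential shape can be made to reward finding one quickly. Together these facts give the following theorem.

**Theorem 4.2:** *Let $G$ be a non-exponential discount shape. There are constants $\epsilon>0$ and $B$ such that, given a branching MDPU $M$, an integer $h$ in unary, and a rational $v$, it is NP-hard to distinguish the following cases:*

- *some policy has loss at most $v$;*
- *every policy incurs loss at least $v+3\epsilon$ in the first $Bh$ steps.*

*Consequently, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time DM achieves loss at most $\mathrm{Opt}_G(M,h)+\epsilon$ on all instances.*

**Finding a matched pair:** A *search system* with label set $\Lambda$ is a branching MDPU with no rewards and with special types $A_a,B_a$ for $a\in\Lambda$. Leads of these types are called *tokens*. They are never explored, and none is held initially. Given integers $K$ and $N$, call an $A$-token *matched* if a $B$-token with the same label is discovered in the first $2KN$ steps. Let $T$ be the first step at which a matched $A$-token is discovered, or $2N$ if there is no such step before $2N$.

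**Lemma 4.3:** *Let $\zeta=\gamma/8$. For every integer $K\ge1$, there is a finite set $\Lambda$ for which the following is NP-hard. Given a search system with labels $\Lambda$, an integer $N$ in unary, and a rational $\theta\le N$, distinguish these cases:*

- *(Yes) Some policy always obtains a pair $A_a,B_a$ within $2N$ steps, and takes at most $\theta$ steps in expectation.*
- *(No) Every policy has $\mathbb E[T]\ge\theta+\zeta^2N$.*

*This remains true if $N$ is required to exceed any given constant.*

**Proof:** Given a vertex cover instance $(H,k)$ with $m$ large, set
$$q=1/\lceil\sqrt{m/\zeta}\,\rceil,\qquad N=q^{-2},\qquad \theta=N-m+k+2\zeta m.$$
Then $m/\zeta\le N\le 2m/\zeta$ and $\theta\le N$.

*Names.* Let $w_0$ be a power of 2 with $w_0\ge32K^2/\zeta^6$, and let $w_i=2^{w_{i-1}/4}$. Then $w_i\ge8^iw_0$. Let $L\ge1$ be least with $2^{w_L}\ge m$, so that $L=O(\log^*m)$ and $w_L<m^{1/4}$. Give the edges distinct codes in $\{0,1\}^{w_L}$.

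For $i\ge1$, let $\mathbb F_i$ be the field with $w_i^2$ elements, and let $\mathbb F_0=\{0\}$. A *name* at level $i$ is a pair $s=(\alpha,u)\in\{0,1\}^{w_i}\times\mathbb F_i$. At level $L$ we use only those $\alpha$ that code edges. For $i\ge1$, associate with $s$ the polynomial
$$f_s(z)=u+\sum_{j=1}^{w_i}\alpha_jz^j$$
over $\mathbb F_i$. A pair of elements of $\mathbb F_i$ takes exactly $4\log_2w_i=w_{i-1}$ bits. Let $s[z]\in\{0,1\}^{w_{i-1}}$ encode $(z,f_s(z))$. Let $\Lambda$ consist of the level-0 names and one further label $*$. This set does not depend on $H$.

*The system.* Let $\tau_i=\lceil\zeta m/2^{i+1}\rceil$. For each level-$i$ name $s$ there are types $P_i(s)$ and $Q_i(s)$. At level 0 these are the tokens: $P_0(a)=A_a$ and $Q_0(a)=B_a$. For $i\ge1$:

- $P_i(s)$ has duration 1, and yields $Q_{i-1}(s[z],u')$ for *all* $z\in\mathbb F_i$ and $u'\in\mathbb F_{i-1}$;
- $Q_i(s)$ has duration $\tau_{i-1}$, and yields a single lead $P_{i-1}(s[z],u')$, with $z$ and $u'$ independent and uniform.

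Orient $H$ arbitrarily. The DM starts with one lead for each vertex, and a *fallback* lead of duration $N$ that yields $A_*$ and $B_*$. A vertex has duration 1. When explored, it *picks* at most one of its three edges, each with probability $q$, and yields nothing if it picks none.

- If it picks $e$ and is the head of $e$, it yields $Q_L(e,u)$ for all $u\in\mathbb F_L$.
- If it picks $e$ and is the tail of $e$, it yields a lead of duration $\tau_L$, which in turn yields $P_L(e,u)$ with $u$ uniform.

This system can be built in polynomial time. Call an edge a *collision* if both its ends pick it. For the analysis, draw all the picks in advance. A collision is *found* when both its ends have been explored.

*The Yes case.* Suppose that $\mathrm{vc}(H)\le k$. The DM explores a minimum cover, and then the other end of each edge picked by a vertex in the cover. This finds every collision, and takes at most $k+3qk\le k+2qm$ steps in expectation.

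If $e$ is a collision, she obtains $P_L(s)$ for some $s=(e,u)$, and she already holds $Q_L(s)$. Given $P_i(s)$ and $Q_i(s)$, she completes the latter to get some $P_{i-1}(s')$. She then explores the former, whose list contains $Q_{i-1}(s')$. Thus she reaches a matched pair in at most $\zeta m+2L+1$ further steps.

If there is no collision, she completes the fallback. Each edge is a collision with probability $q^2$, and two given edges are both collisions with probability at most $q^4$. So the expected time spent on the fallback is at most
$$N(1-mq^2+m^2q^4/2)\le N-m+\zeta m/2.$$
For large $m$, the total is at most $\theta$ in expectation, and it is always at most $2N$.

*Matches come from collisions.* Fix any policy, and consider only its first $2KN$ steps. Each $P_i$-lead costs $\tau_i$ steps of its own to produce, so there are at most $n_i=2^{i+3}K/\zeta^2$ of them. No step discovers two $P$-leads.

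Let $U$ be a lead of type $P_i(s)$, and let $V$ be a $P_{i-1}$-lead whose name begins with the encoding of $(z,y)$. Call $U$ and $V$ *linked* if $f_s(z)=y$. Call the link an *accident* unless $U$ was discovered before $V$ and $V$ was produced by a lead of type $Q_i(s)$.

Consider the $j$th $P_i$-lead $U$ and the $j'$th $P_{i-1}$-lead $V$. Condition on everything up to the random draw that creates the later of the two.

- If $V$ is later, an accident requires that it come from $Q_i(s')$ with $s'\ne s$, and that the fresh value $z$ be a root of $f_s-f_{s'}$. This has probability at most $w_i/w_i^2$.
- If $U$ is later, then $(z,y)$ is fixed and the constant term of $f_s$ is fresh and uniform. A link has probability $1/w_i^2$.

The probability of any accident is therefore at most
$$\sum_{i\ge1}\frac{n_in_{i-1}}{w_i}\le\frac{32K^2}{\zeta^4w_0}\sum_{i\ge1}2^{-i}\le\zeta^2.$$

Suppose that there is no accident, and that a lead $V$ of type $P_{i-1}(s')$ and a lead of type $Q_{i-1}(s')$ are both discovered. The latter came from a lead $U$ of some type $P_i(s)$, and $U$ is linked to $V$. Hence leads of types $P_i(s)$ and $Q_i(s)$ were both discovered before $V$. Apply this repeatedly, from level 0 to level $L$. It shows that a matched $A$-token with label other than $*$ is discovered only after a collision has been found.

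*The No case.* Let $T'$ be the first step at which a collision is found or the fallback is completed, capped at $2N$. We have just shown that $T\ge T'$ unless there is an accident. Thus
$$\mathbb E[T]\ge\mathbb E[T']-2N\zeta^2\ge\mathbb E[T']-4\zeta m.$$

Let $S$ be the set of vertices explored by step $T'$, and let $\mathrm{cov}(S)$ count the edges that meet $S$. Since $|S|\le N$,
$$T'\ge|S|+N\cdot\mathbf 1[\text{no collision is found by step }T'].$$
Whether an edge meets $S$ is settled before the pick of either end is seen, so this event is independent of those two picks. A collision is therefore found by step $T'$ with probability at most $q^2\mathbb E[\mathrm{cov}(S)]$. It follows that
$$\mathbb E[T']\ge N+\mathbb E[|S|-\mathrm{cov}(S)]\ge N-m+\mathrm{vc}(H),$$
because $S$, together with one end of each uncovered edge, is a vertex cover. If $\mathrm{vc}(H)\ge k+8\zeta m$, then $\mathbb E[T]\ge\theta+2\zeta m\ge\theta+\zeta^2N$. ∎

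**Rewarding a matched pair:** Fix a non-exponential shape $G$. For the next two lemmas, replace $G$ by its right-continuous version. This changes only countably many values, and the result is still non-exponential. Let
$$t^*=\inf\{t: G\text{ is exponential on }(t,\infty)\}\in(0,\infty].$$
Since the zero function counts as exponential, $G$ is positive on $[0,t^*)$.

For an integer $\mu\ge1$, write
$$F(t)=G(t)e^{-\mu t},\qquad \bar F(t)=\int_t^\infty F(x)\,dx.$$
We work with $F$ in place of $G$. The extra factor will be supplied at the end by giving each exploration a small chance of finding an ideal action. Note that $F(t+x)\le e^{-\mu x}F(t)$ for $x\ge 0$, and likewise for $\bar F$.

**Lemma 4.4:** *There are an integer $\mu\ge1$, numbers $t_0\ge0$ and $d,r>0$, and a rational $\ell>0$ such that, with*
$$t_1=t_0+d,\qquad \delta_0=\min(d,\ell)/2,\qquad W=rF(t_1)+\bar F(t_1+\ell),$$
*we have $t_1<t^*$, $F(t_1+\ell)>0$, and*
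$$\bar F(t_0+\ell)+\sum_{j\ge1}rF(t_0+\ell+jd)<W,\tag{1}$$
$$\bar F(t_1+\ell+\delta_0)+\sum_{j\ge1}rF(t_0+jd)<W,\tag{2}$$
$$2r\le(e^{\mu(d-\delta_0)}-1)/\mu.\tag{3}$$

**Proof:** We claim that, for some $d\in(0,t^*)$, the ratio $G(t+d)/G(t)$ is not constant on $[d,t^*)$. Otherwise Lemma 2.1 gives $G(t)=ce^{-\lambda t}$ on $(0,t^*)$. If $t^*=\infty$, this makes $G$ exponential. If $t^*<\infty$, the constant ratio extends the formula to $(0,t^*+d)$. That interval overlaps $(t^*,\infty)$, on which $G$ is exponential, so again $G$ is exponential. This proves the claim.

A non-constant function on an interval takes different values at two points less than $d$ apart. So there are $t_1,t'\in[d,t^*)$ with $|t_1-t'|<d$ and
$$G(t_1+d)/G(t_1)<G(t'+d)/G(t').$$
Put $t_0=t_1-d$ and $\ell=t'-t_0>0$. By right continuity, we can increase $t'$ slightly to make $\ell$ rational. Since $t'+d=t_1+\ell$, there is a $\rho>0$ with
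$$G(t_0+\ell)<\rho G(t_1),\qquad \rho G(t_1+d)<G(t_1+\ell).$$

Set $r=\rho e^{\mu(d-\ell)}/\mu$ and $E=e^{-\mu(t_0+\ell)}/\mu$, and let $\mu\to\infty$. Right continuity gives $\bar F(t)=(G(t)+o(1))e^{-\mu t}/\mu$ for each fixed $t$.

After division by $E$, the two sides of (1) tend to $G(t_0+\ell)$ and $\rho G(t_1)$. After subtracting $rF(t_1)$ and dividing by $Ee^{-\mu d}$, the two sides of (2) tend to $\rho G(t_1+d)$ and $G(t_1+\ell)$. Finally, (3) holds for large $\mu$ because $d-\delta_0>\max(0,d-\ell)$. ∎

Fix these constants. We now consider two kinds of jobs in continuous time.

- Job $A_a$ pays a lump sum $r_a$ once it has received $d_a$ units of work.
- Job $B_a$ never ends. When it has received $z$ units of work, further work pays at rate $\mathbf 1[z\ge\ell]+\phi_a(z)$. The *bonus* $\phi_a$ is a nonnegative step function of bounded support, with rational breakpoints and values.

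A *schedule* divides the time after $t_0$ among idleness and any number of copies of these jobs, switching finitely often in each bounded interval. Its *value* is its total pay, with pay at time $t$ weighted by $F(t)$. In the next lemma, it matters that $K$ is chosen before $\Lambda$, since in Lemma 4.3 the set $\Lambda$ depends on $K$.

**Lemma 4.5:** *For every $\xi\in(0,1)$, there are $\kappa>0$ and an integer $K\ge1$ with the following property. For every finite $\Lambda$ with at least two elements, there are jobs $A_a,B_a$ $(a\in\Lambda)$ and $\sigma_0>0$ such that, for all $\sigma\in(0,\sigma_0]$:*

*(a) For each $a$, the schedule that idles for time $\sigma$, completes $A_a$, and then works on $B_a$ forever has value at least $W-(1+\xi)\kappa\sigma$.*

*(b) Every schedule of value greater than $W-(1-\xi)\kappa\sigma$ uses, for some $a$, a copy of $A_a$ that is started after total idle time less than $\sigma$, and a copy of $B_a$ that is started after total idle time less than $K\sigma$.*

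**Proof:** *Choosing $\kappa$ and $K$.* Let $\gamma'>0$ be the smaller of the slacks in (1) and (2). Choose $\omega\in(0,\xi/10]$ with $\omega W\le\gamma'/4$, and let $\kappa_B=F(t_1+\ell)/2$. By right continuity, there are $\delta,\eta_1>0$ with $t_1+\delta<t^*$ such that, for all $t\in(t_1,t_1+\delta)$ and $x\in[0,\eta_1]$:

- $F(t+\ell)\ge\kappa_B$;
- the solution $r'$ of $r'F(t)+\bar F(t+\ell)+x=W$ satisfies $|r'-r|\le\omega r$.

Being monotone, $F$ is differentiable at almost every $t$ in this interval, and there $-rF'(t)+F(t+\ell)$ is positive. Countably many intervals of the form $[\kappa,(1+\omega)\kappa]$ cover $(0,\infty)$. So there are $\kappa>0$ and an infinite set $I\subseteq(t_1,t_1+\delta)$ on which
$$\kappa\le-rF'(t)+F(t+\ell)\le(1+\omega)\kappa.$$
Let $K=\lceil2\kappa/\kappa_B\rceil$.

*Choosing the jobs.* For $t\in I$, the tail $F(t+\cdot)$ is a nonzero vector in $L^2[0,\infty)$. We claim that only finitely many of these tails can be proportional to each other. Otherwise, there would be arbitrarily close $t<t'$ in $I$ and constants $c>0$ with $F(t'+x)=cF(t+x)$ for almost all $x\geq 0$, and hence, by right continuity, for all $x\ge0$. Then $F$ would be positive everywhere. Lemma 2.1 would make $G$ exponential on $(t_1+\delta,\infty)$, contradicting $t_1+\delta<t^*$.

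We can therefore choose $c_a\in I$, for $a\in\Lambda$, so that no two of the tails $g_a=F(c_a+\cdot)$ are proportional. Let $d_a=c_a-t_0>d$. Define the nondecreasing functions
$$\Delta_a(x)=r\bigl(F(c_a)-F(c_a+x)\bigr),\qquad \Gamma_a(x)=\bar F(c_a+\ell)-\bar F(c_a+\ell+x).$$
By the choice of $I$ and $K$,
$$\lim_{\sigma\downarrow0}\frac{\Delta_a(\sigma)+\Gamma_a(\sigma)}{\sigma}\in[\kappa,(1+\omega)\kappa],\qquad \lim_{\sigma\downarrow0}\frac{\Gamma_a(K\sigma)}{\sigma}\ge2\kappa.\tag{4}$$
Each of $\Delta_a(x)$ and $\Gamma_a(x)$ is at least a positive multiple of $1-e^{-\mu x}$. So we can choose $\eta>0$ with $\eta\le\min(\eta_1,1/2,\ell/4)$, $\eta\bar F(0)\le\gamma'/4$, and
$$\eta x\le\omega\min(\Delta_a(x),\Gamma_a(x))\quad\text{for all }a\text{ and all }x\in[0,2\ell].\tag{5}$$

By the Cauchy–Schwarz inequality, $\langle g_b/\|g_b\|,g_a\rangle$ is uniquely maximized over $b$ at $b=a$. Approximate the unit vectors $g_b/\|g_b\|$ by nonnegative rational step functions of bounded support, and multiply all of them by the same small rational. This gives bonuses with $\sup\phi_b\le\eta$, $\int\phi_b\le\eta$, and
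$$\eta_0:=\min_{a\ne b}\langle\phi_a-\phi_b,g_a\rangle>0.$$
Define $r_a$ by
$$r_aF(c_a)+\bar F(c_a+\ell)+\langle\phi_a,g_a\rangle=W.\tag{6}$$
Since $\langle\phi_a,g_a\rangle\le\eta_1$, we have $|r_a-r|\le\omega r$.

*Proof of (a).* With no idling, the value is $W$, by (6). A delay of $\sigma$ costs at most $(1+\omega)\Delta_a(\sigma)$ on the lump sum, and $\Gamma_a(\sigma)$ on the rate-1 pay. On the bonus it costs at most
$$\eta\int_0^\infty\bigl(F(c_a+z)-F(c_a+\sigma+z)\bigr)\,dz\le\eta\sigma.$$
By (5), the total cost is at most $(1+\omega)(\Delta_a(\sigma)+\Gamma_a(\sigma))$. Since $(1+\omega)^2<1+\xi$, (a) follows from (4) when $\sigma_0$ is small.

*Proof of (b).* Call a copy of a $B$-job *ready* once it has received $\ell$ units of work. Let $C$ be the first time that any copy is ready, or $\infty$ if none ever is. In every schedule, the rate-1 pay is worth at most $\bar F(C)$, and all bonuses together are worth at most $\eta\bar F(0)\le\gamma'/4$.

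Suppose that no $A$-job is completed before $C$. Then $C\ge t_0+\ell$, and the $j$th $A$-job to be completed ends no earlier than $t_0+\ell+jd$. By (1), the value is at most
$$(1+\omega)(W-\gamma')+\gamma'/4\le W-\gamma'/2.$$
If $C\ge t_1+\ell+\delta_0$, the same bound follows from (2). Taking $\kappa\sigma_0\le\gamma'/2$ excludes both cases.

So $C<t_1+\ell+\delta_0$, and exactly one $A$-job is completed before $C$, since there is no room for two. Say that it is a copy of $A_a$, completed at time $c_a+x$. Say that the copy that becomes ready is one of $B_b$, and write $C=c_a+\ell+y$. Call these the *main* copies. Then $x$ is the time spent away from the main $A_a$ before its completion, and $y$ is the time before $C$ spent on neither main copy. In particular, $0\le y<\delta_0$ and $0\le x\le2\ell$. We bound the value in four parts.

First, the main $A_a$ contributes at most $r_aF(c_a)-(1-\omega)\Delta_a(x)$.

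Second, the bonus of the main $B_b$ contributes at most $\eta x+\langle\phi_b,g_a\rangle$. Indeed, this copy receives at most $x$ units of work before $A_a$ is completed. After that, it reaches work level $z$ no earlier than time $c_a+z$.

Third, other copies contribute at most $\eta y$ before $C$.

Fourth, all remaining pay is worth at most $\bar F(C)$. To see this, compare the pay of each copy after $C$ with pay at rate 1 for the time that it occupies. Apart from its bonus, the main $B_b$ pays exactly that. There are two other kinds of copy.

- An $A$-job completed at time $c>C$ receives at least $d-\delta_0$ units of work in $[C,c]$. At rate 1, that time is worth at least
$$\int_{c-(d-\delta_0)}^cF\ge F(c)\,\frac{e^{\mu(d-\delta_0)}-1}{\mu}\ge2rF(c),$$
by (3). This covers its lump sum. An unfinished $A$-job pays nothing.
- Another $B$-job pays at rate at most $1/2$ until it is ready. If it becomes ready at time $c$, it receives at least $\ell/2$ units of work in $[C,c]$, and so falls short of rate 1 by at least $\ell F(c)/4$. Its bonus after $c$ is worth at most $\eta F(c)\le\ell F(c)/4$.

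Adding the four parts and using (5) and (6), the value is at most
$$W-\eta_0\mathbf 1[a\ne b]-(1-2\omega)\bigl(\Delta_a(x)+\Gamma_a(y)\bigr).\tag{7}$$

Taking $\kappa\sigma_0\le\eta_0$ forces $a=b$. If the idle time before the main $A_a$ starts is at least $\sigma$, then $x,y\ge\sigma$. If the idle time before the main $B_a$ starts is at least $K\sigma$, then $y\ge K\sigma$. In either case, when $\sigma_0$ is small, (4) and (7) bound the value by $W-(1-\xi)\kappa\sigma$. This proves (b). ∎

We can now combine the two constructions.

**Proof of Theorem 4.2:** Put $\xi=\zeta^2/6$. Take $\kappa$ and $K$ from Lemma 4.5, then $\Lambda$ from Lemma 4.3, and then the jobs and $\sigma_0$ from Lemma 4.5. Choose an integer $J\ge4/\sigma_0$ and a rational $\nu>0$ with
$$3\nu\le\sigma_0/2,\qquad(6\kappa+1)\nu\le\kappa\zeta^2/(8J).$$
Choose positive rationals $t_0'\in[t_0,t_0+\nu]$, $d_a'\in[d_a,d_a+\nu]$, and $r_a'\in[r_a-\nu,r_a]$. All these constants depend only on $G$.

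Take an instance of Lemma 4.3 with $N$ large. Choose $h\in[JN,2JN]$ divisible by the denominators of $t_0'$, $\nu$, $\ell$, each $d_a'$, and the breakpoints of the bonuses. Identify step $t$ with the time interval $((t-1)/h,t/h]$. Build a system $M_0$ as follows.

- The only initial lead has duration $t_0'h$, and yields the initial leads of the search system.
- Token $A_a$ becomes a chain of $d_a'h$ unpaid steps, followed by $\nu h$ steps that each pay $r_a'/\nu$.
- Token $B_a$ becomes a chain whose steps pay the successive rates of job $B_a$, ending in a self-renewing lead that pays 1.

Let $p$ be a constant integer that bounds the pay of a step, and let rewards be pay divided by $p$. For a run of $M_0$, let $\mathrm{Val}$ be the integral of pay against $F$.

*The Yes case.* The DM completes the initial lead, finds a matched pair in $n\le2N$ steps, and runs the two chains in order. Compare this with the schedule of Lemma 4.5(a) for $\sigma=n/h+3\nu\le\sigma_0$. She is paid no later, and her lump sum is smaller by at most $\nu$. Hence
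$$\mathbb E[\mathrm{Val}]\ge W-(1+\xi)\kappa(\theta/h+3\nu)-\nu.\tag{8}$$

*The No case.* Fix any policy for $M_0$. Its steps in the search system form a policy for that system, since all its other steps have deterministic outcomes. (If it stops searching, let that policy wait forever.) Define $T$ by counting only these search steps.

Each run gives a schedule of value at least $\mathrm{Val}$. To obtain it, count as idle all time after $t_0$ spent waiting, searching, on the initial lead, or on an $A_a$-chain beyond its first $d_a$ units of time.

Apply Lemma 4.5(b) with $\sigma=T/h\le\sigma_0$. If $\mathrm{Val}>W-(1-\xi)\kappa T/h$, then some $A_a$ is discovered in fewer than $T$ search steps, and some $B_a$ in fewer than $KT\le2KN$. This contradicts the definition of $T$. Therefore
$$\mathbb E[\mathrm{Val}]\le W-(1-\xi)\kappa(\theta+\zeta^2N)/h.\tag{9}$$
Since $\theta\le N$, the right side of (8) exceeds that of (9) by at least
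$$\frac{\kappa N}{h}(\zeta^2-3\xi)-(6\kappa+1)\nu\ge\frac{\kappa\zeta^2}{8J}.\tag{10}$$

*From $F$ back to $G$.* Obtain $M$ from $M_0$ by letting each exploration of a lead of $M_0$ also yield, independently with probability $\mu/h$, an *ideal* lead. This lead is self-renewing and has reward 1.

A policy $\pi$ for $M$ induces a policy $\pi_0$ for $M_0$, namely, its behavior as long as no ideal lead has appeared. For each $t$, the loss of $\pi$ at step $t$ is at least
$$\frac1h\,G(t/h)(1-\mu/h)^{t-1}\,\mathbb E_{\pi_0}[1-R_t].\tag{11}$$
Equality holds if $\pi$ never waits and plays only the ideal lead once it appears. The policy of the Yes case can be extended in this way.

As $h\to\infty$, the step function with values $G(t/h)(1-\mu/h)^{t-1}$ converges to $F$ in $L^1$, by dominated convergence. This holds for the original $G$ as well as for its right-continuous version. So the sum of (11) over all $t$ is
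$$\bar F(0)-\mathbb E_{\pi_0}[\mathrm{Val}]/p+o(1),$$
uniformly in $\pi_0$. Restricting the sum to $t\le Bh$ reduces it by at most $\bar F(B)+o(1)$.

Choose a positive rational $\epsilon\le\kappa\zeta^2/(32Jp)$, and an integer $B$ with $\bar F(B)\le\epsilon/4$. Let $v_0$ be $\bar F(0)$ minus $1/p$ times the right side of (8). For large $N$, the Yes case has a policy with loss at most $v_0+\epsilon/8$. By (10), in the No case every policy loses at least $v_0+7\epsilon/2$ in the first $Bh$ steps. So any rational $v\in[v_0+\epsilon/8,v_0+\epsilon/2]$ separates the cases as required. Such a $v$ can be computed from $\theta/h$ and fixed rational approximations of the constants.

Finally, suppose that a polynomial-time DM always has loss at most $\mathrm{Opt}_G(M,h)+\epsilon$. Repeatedly simulating her first $Bh$ steps distinguishes loss at most $v+\epsilon$ from loss at least $v+3\epsilon$. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ [11]. ∎

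**Budgeted learning:** In budgeted learning, rewards obtained while exploring do not count. The DM explores for $h$ steps and then commits to one action. Consider the simplest version, in which one recognizable type is *useful* and has payoff 1, and all others have payoff 0. She then maximizes the probability of discovering a useful action.

**Corollary 4.6:** *There is an $\epsilon>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time DM with a budget of $(1+\epsilon)h$ steps comes within $\epsilon$ of the optimal success probability for budget $h$ in all branching MDPUs.*

**Proof:** Apply Theorem 4.2 to the deadline, and call its constant $\alpha<1$. Let each exploration of type $x$ also reveal a useful action, independently with probability $\alpha R(x)/h$. A policy with expected average reward $u$ over $h$ steps succeeds within those steps with probability
$$\mathbb E\Bigl[1-\prod_{t\le h}(1-\alpha R_t/h)\Bigr]\in[\alpha u-\alpha^2/2,\ \alpha u].$$
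Here, as before, a policy is identified with its behavior before any success. A further $\alpha h$ steps add at most $\alpha^2$. So in the Yes case, budget $h$ achieves at least $\alpha(1-v)-\alpha^2/2$. In the No case, budget $(1+\alpha)h$ achieves at most $\alpha(1-v)-2\alpha^2$. With $\epsilon=\alpha^2$, simulating the DM would distinguish the cases. ∎

## 5 PLAYING NEAR-OPTIMALLY

The positive half of Theorem 3.3 follows from the classical index theorem. We give the argument to show that the indices need not be computed exactly.

Treat waiting as a self-renewing lead with reward 0, and fix a discount factor $\beta\in(0,1)$. Rank the types as follows. Suppose that $x_1,\ldots,x_{j-1}$ have been ranked. An *excursion* from an unranked type $x$ explores one lead of type $x$. It then explores the available descendants of that lead that have ranked types, earliest-ranked first, for as long as there are any. The *ratio* of $x$ is the expected discounted reward of the excursion, divided by its expected discounted number of steps. Let $x_j$ be a type with the largest ratio.

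The index theorem for branching bandits [22] (see also [4, 21]) states that always exploring an available lead of earliest rank maximizes expected discounted reward.

**Theorem 5.1:** *If $G$ is exponential, then the DM can play near-optimally in polynomial time under $G$.*

**Proof:** Let $G(t)=ce^{-\lambda t}$, and let $\delta>0$ be a small rational constant. Take a rational $\beta$ within $\delta/h$ of $e^{-\lambda/h}$. Replacing $e^{-\lambda t/h}$ by $\beta^t$ changes the loss of every policy by $O(\delta)$, where the constant depends only on $G$.

Give the first step of an excursion weight 1. Its discounted length then lies between 1 and $1/(1-\beta)=O(h)$. So, by simulating truncated excursions, we can estimate each ratio to any inverse-polynomial accuracy, with inverse-polynomial failure probability.

In round $j$, choose a type $x_j$ with the largest estimate, and lower the reward of every other unranked type by $\delta/|X|$. This lowers their ratios by at least $(1-\beta)\delta/|X|$. If the estimation error is less than half of this, then $x_j$ is now an exact maximizer. Earlier choices remain exact maximizers, because an excursion uses only ranked types after its first step.

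Hence, with probability at least $1-\delta$, the ranking is exactly optimal for rewards that differ from the true ones by at most $\delta$. (Negative rewards cause no difficulty, since adding a constant to all rewards changes nothing.) The expected excess loss is $O(\delta)$. ∎

Our last result shows that the hardness in Section 4 depends on the DM not knowing what she will find. If all random outcomes are drawn in advance, the leads form a forest. Call the DM *fully aware* if she is given this forest explicitly.

**Proposition 5.2:** *Let $G$ be an integrable discount shape, and fix $\epsilon>0$. There is a constant $B$ such that a DM who is given the forest down to depth $Bh$ can come within $\epsilon$ of the optimal loss for that forest, in time polynomial in $h$ and the size of what she is given.*

**Proof:** Choose an integer $B\ge1$ with $\int_B^\infty G\le\epsilon/2$, and ignore steps after $Bh$. Divide the remaining steps into at most $2B/\epsilon+1$ consecutive windows, on each of which $G(t/h)$ varies by at most $\epsilon/(2B)$. Rounding the weight down to its minimum on each window costs at most $\epsilon/2$.

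A plan now assigns some of the leads to windows. The parent of an assigned lead must be assigned to the same window or an earlier one, and no window may receive more leads than it has steps. Dynamic programming over the forest finds the best plan. For each subtree, it records the window of the root and the number of leads assigned to each window. There are polynomially many such records. ∎

In the instances of Theorem 4.2, this truncated forest has polynomial size. Each vertex has at most $\prod_{i=1}^L w_i^4\le w_L^8\le m^2$ tokens below it. The forest is made up of the paths to these tokens and of chains, including at most one chain of ideal leads for each other lead. So, for integrable $G$, a fully aware DM can play near-optimally in polynomial time on those same instances.

## 6 CONCLUSION

For branching MDPUs, and assuming $\mathrm{NP}\ne\mathrm{RP}$, we have determined which discount shapes allow near-optimal play in polynomial time. They are exactly the exponential ones. The usual argument for exponential discounting is that it keeps a DM's plans consistent over time. When discoveries build on each other, it is also what makes near-optimal plans computable.

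The constant $\epsilon$ in Theorem 4.2 is very small, and the theorem does not exclude constant-factor approximations like those known for a fixed set of arms. Finding the best such factor under a deadline is a natural next problem. Our construction also passes each label through $O(\log^*m)$ rounds of discovery. It would be interesting to know whether a bounded number of rounds is enough for hardness under every non-exponential shape.
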